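# Tensor Order Replaces Depth: The Capacity of Low-Rank Tensor Transformation Layers with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank weight tensors are a standard way to shrink a ReLU network. Wen, Chen and Chen use them in their *Tensor Transformation Layer* (TTL) and credit them with a smaller pseudo-dimension, but their error bound still charges $W^2$ parameters to each hidden layer of width $W$. We determine how far this charge can be lowered when, as in their theorem, the weights are unbounded.

Consider $L$ hidden tensors of order $M\ge4$ with $W=d^M$ entries each, where $3\le L\le W$, and let $P$ be the number of stored parameters. We prove that the pseudo-dimension is $\Theta(PL\log W)$ for all Tucker ranks $(r,\dots,r)$ with $r\le d$, and for CP and tensor-train ranks up to $d^{\lfloor M/4\rfloor}$. A minimax lower bound on the stochastic error follows.

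The factor $\log W$ cannot be replaced by $\log P$. For $d=2$ and rank-one weights and biases, **one hidden layer already has pseudo-dimension $\Theta(P^2)$**. Moreover, one exponentially wide hidden layer with weights of CP rank $R$ approximates $\beta$-Hölder functions on $[0,1]^R$ within $O(P^{-2\beta/R})$, which is optimal at bounded depth. Ordinary ReLU networks need depth $\Omega(P/\log P)$ for either property.

## 1 Introduction

Many learning pipelines produce tensors. In graph classification, persistence images from several filtrations form one tensor, and node embeddings from several convolutions form another. The Tensor-view Topological Graph Neural Network of Wen, Chen and Chen [1] feeds both into a TTL, a ReLU network whose weights are stored in CP, Tucker or tensor-train (TT) format. Their oracle inequality for $n$ samples contains an approximation error $\delta_{apr}$ and the stochastic error

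$$
\delta_{sto}=(W^2L^2+WLR)\log(WLR)\,\frac{\log n}{n},\tag{1}
$$

where $R$ is the size of the Tucker core of the input.

Low rank enters (1) only through $R$, although the architecture compresses every layer. One would expect more. An ordinary ReLU network with $P$ parameters has pseudo-dimension $O(PL\log P)$ [2], and a linear model with a low-rank weight tensor has pseudo-dimension $O(P\log P)$ [3]. Together these suggest that a TTL of fixed depth has capacity nearly linear in its number of stored parameters.

In this paper we show that this is false, and we find the correct bound. The main tool is a rescaling that preserves rank one. Combined with the ReLU, it switches off exactly those neurons whose indices violate a prescribed system of linear equations. In this way $3\mu$ binary modes can select an arbitrary subset of $\mu^2$ neurons.

We make three contributions. (1) We determine the pseudo-dimension of TTL up to constants in all three formats, in the ranges given in the abstract, and derive a minimax lower bound on the stochastic error. (2) We construct a rank-one network with a scalar input and one hidden layer whose pseudo-dimension is quadratic in its parameter count. (3) We show that one hidden layer in CP or TT format attains the rate $P^{-2\beta/R}$ of very deep networks, for every smoothness $\beta$ and dimension $R$. All constructions use unbounded weights, and (2) and (3) use width exponential in $P$.

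### 1.1 Related Work

**Capacity of Neural Networks.** For independent weights, Bartlett, Harvey, Liaw and Mehrabian [2] prove the upper bound $O(PL\log P)$ and construct networks attaining $\Omega(PL\log(P/L))$. Our upper bound is their argument with a different degree count. Our deep lower bound follows the scheme of storing bits in weights and extracting them [2, 4], and it uses iterated sawtooth functions [5]. The new part is carrying this out under rank constraints.

**Approximation by Very Deep Networks.** Yarotsky [6] discovered the rate $P^{-2\beta/R}$ for $\beta\le1$, and it was later extended to all smoothness levels [7, 8, 9]. By the upper bound of [2], ordinary ReLU networks need depth $\Omega(P/\log P)$ to attain it. Zhang [10] studies approximation and pseudo-dimension when the weights are affine functions of a few latent parameters. In a TTL the dependence is multilinear.

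**Networks with Tensor Weights.** Low-rank layers were developed in [11, 12], and finite-sample theory for related tensor-input networks appears in [1, 13]. The closest capacity result is that of Khavari and Rabusseau [3]. They bound the pseudo-dimension of a *linear* tensor network model with $v$ cores by $2P\log(12v)$, and they give lower bounds for the common formats. We borrow their approach of finding many freely assignable entries in a low-rank tensor. We know of no earlier tight bound for ReLU networks with low-rank weight tensors in every layer.

## 2 Preliminaries

**Problem Setting** A TTL with $L$ hidden layers computes

$$
\mathcal H^{(0)}=\mathcal X,\qquad 
\mathcal H^{(\ell)}=\sigma\big(\langle\mathcal W^{(\ell)},\mathcal H^{(\ell-1)}\rangle+\mathcal B^{(\ell)}\big),\qquad 
f(\mathcal X)=\langle\mathcal W^{(L+1)},\mathcal H^{(L)}\rangle+b_0,
$$

where $\sigma(z)=\max(z,0)$. The modes of $\mathcal W^{(\ell)}$ are those of $\mathcal H^{(\ell-1)}$, which are contracted, followed by those of $\mathcal H^{(\ell)}$. Parameters are arbitrary real numbers. This corresponds to the choice $B=\infty$ in the theorem of [1].

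A mode of size $d$ is indexed by $0,\dots,d-1$. A tensor has *rank one* if $a(j)=\prod_m a_m(j_m)$. Entrywise products of rank-one tensors have rank one. Throughout, "rank $r$" means rank at most $r$.

| Format | Tensors of rank $r$ | Cost $p$ per layer |
|---|---|---|
| CP | sums of $r$ rank-one tensors | $Mdr$ |
| TT | entries $G_1(j_1)G_2(j_2)\cdots$, with matrices of size at most $r\times r$ | $Mdr^2$ |
| Tucker | an $r\times\dots\times r$ core times one loading matrix per mode | $r^{2M}+Mdr$ |

A tensor has TT rank $r$ if and only if every unfolding that separates its first $k$ modes from the rest has matrix rank at most $r$ [14]. CP rank $r$ implies both TT rank $r$ and Tucker rank $r$.

Let $\mathcal F=\mathcal F(L,d,M,r)$ be the class in which the input and all hidden tensors have $M$ modes of size $d\ge2$, and all weight tensors have rank $r$ in one fixed format. Put $W=d^M$. The biases are either *free*, as in [1], or *compressed* to the same format and rank. The number of stored parameters is

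$$
P\asymp Lp\quad\text{(compressed biases)},\qquad P\asymp L(p+W)\quad\text{(free biases)}.
$$

Constants $c,C>0$ are universal unless stated otherwise.

**Capacity** The pseudo-dimension $\operatorname{Pdim}(\mathcal F)$ is the largest $V$ for which there are inputs $\mathcal X_1,\dots,\mathcal X_V$ and thresholds $t_i$ such that $(\mathbf 1[f(\mathcal X_i)>t_i])_{i\le V}$ takes all $2^V$ values as $f$ ranges over $\mathcal F$.

Let $\operatorname{Fit}(\mathcal F)$ be the largest number of inputs on which every $0/1$ labeling is matched within $1/4$ by some $f\in\mathcal F$. Here we allow only inputs that vanish outside one fixed entry, so the input is effectively a scalar $z$. Clearly $\operatorname{Fit}\le\operatorname{Pdim}$.

## 3 Methodology: Storing and Reading Bits at Low Rank

We use three modules. The first gives the results for one hidden layer, and the other two give the results for deep networks. All proofs are in the appendices.

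### 3.1 Neuron Selection

Call an integer-valued function of a multi-index *additive* if it has the form $E(j)=\sum_mE_m(j_m)$. An *additive system* is a finite set of equations $E(j)=0$ with each $E$ additive.

**Lemma 3.1 (Selection).** *Let $\Omega$ be the solution set of an additive system, and let $a,w_1,\dots,w_R$ have rank one. Then*

$$
x\mapsto\sum_{j\in\Omega}a(j)\,\sigma\Big(\sum_{k=1}^Rw_k(j)x_k-1\Big)
$$

*is a locally uniform limit on $\mathbb R^R$ of TTLs with one hidden layer indexed by $j$. Their first weight tensor has CP rank $R$, their bias is constantly $-1$, and their output weight has rank one.*

The mechanism is the following limit, valid for every integer $\tau$:

$$
\Lambda^{-2\tau}\sigma(\Lambda^{\tau}y-1)\longrightarrow\mathbf 1[\tau=0]\,\sigma(y-1)\qquad(\Lambda\to\infty).\tag{2}
$$

Scaling suppresses the terms with $\tau>0$, as in the degenerations of algebraic complexity theory [15]. The terms with $\tau<0$ would blow up in a linear model, but the ReLU removes them.

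**Lemma 3.2 (Table).** *Let $\mu\ge1$ and $A=\mu^2(d-1)\lfloor\log_2d\rfloor$. There is an additive function $\nu$ on $3\mu$ modes of size $d$ with the following property. For every $S\subseteq\{0,\dots,A-1\}$, some additive system has a solution set that $\nu$ maps bijectively onto $S$.*

### 3.2 Memory Layers

A *scalar network* is a TTL that sends a number $z$ into its first hidden layer through a rank-one tensor $w$, and reads out its last hidden layer through a rank-$r$ tensor $a$, with $b_0=0$. With one hidden layer it computes

$$
z\mapsto\sum_ja(j)\,\sigma\big(w(j)z-t(j)\big).\tag{3}
$$

Scalar networks can be composed, and their depths add, because the connecting weight $a\otimes w$ has rank $r$. Applied to one entry of $\mathcal X$, they give members of $\mathcal F$. For deep networks we assume

$$
M\ge4,\qquad r\le d\ \ \text{(Tucker)},\qquad r\le d^{\lfloor M/4\rfloor}\ \ \text{(CP and TT)}.\tag{4}
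$$

**Lemma 3.3 (Memory).** *Assume (4). Let $L_1\ge1$, with $L_1$ even unless $r=1$. There are $N\ge cL_1p$ disjoint closed intervals $I_0,\dots,I_{N-1}\subset[1,2]$, with positive lengths within a factor $2$ of each other, such that the following holds. For all affine maps $\lambda_i:I_i\to[3,4]$ and all $\varepsilon>0$, some scalar network of depth $L_1$ with compressed biases is within $\varepsilon$ of $\lambda_i$ on $I_i$ for every $i$.*

### 3.3 Reading Layers

Let $Z(y)=\operatorname{dist}(y,2\mathbb Z)$ be the triangle wave.

**Lemma 3.4 (Reader).** *Let $M\ge4$, $L_2\ge1$ and $K=d^{(M-2)L_2}$. For every $\varepsilon>0$ there are $\delta\in(0,1/2]$ and a scalar network $g$ of depth $L_2$, with rank-one weights and biases, such that $|g(3+\delta x)-Z(Kx)|\le\varepsilon$ for all $x\in[0,1]$.*

### 3.4 Provable Limits of TTL with Low-Rankness

**Theorem 3.5 (Deep networks).** *Assume (4) and $L\ge3$. In each of the three formats, with free or compressed biases,*

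$$
c\,PL\log W\le\operatorname{Fit}(\mathcal F)\le\operatorname{Pdim}(\mathcal F)\le C\,PL\log(WL).\tag{5}
$$

The two sides match when $L\le W$. Compressing every layer therefore replaces the factor $W^2$ in (1) by $p$, or by $p+W$ if the biases stay free. It does nothing to the factor $L^2\log W$. In particular, with the free biases of [1], even rank-one weights leave a pseudo-dimension of order at least $WL^2\log W$.

**Theorem 3.6 (Shallow networks).** *Let $M\ge5$, $r=1$ and $L\in\{1,2\}$, with compressed biases. Then (5) holds, and*

$$
\operatorname{Fit}(\mathcal F)\ge\Big\lfloor\frac{M-2}{3}\Big\rfloor^2(d-1)\lfloor\log_2d\rfloor .
$$

For fixed $d$, rank one and compressed biases, we have $P\asymp LM\asymp L\log W$. The two theorems then give $\operatorname{Pdim}\asymp P^2$ for $M\ge5$ and every depth $1\le L\le W$. The three formats coincide at rank one, so no choice of format avoids this.

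**Corollary 3.7 (Stochastic error).** *Under the assumptions of Theorem 3.5 or 3.6, there is a distribution of noiseless inputs of Tucker rank $(1,\dots,1)$ such that*

$$
\inf_{\hat m}\ \sup_{m^*}\ \mathbb E\big(\hat m(\mathcal X)-m^*(\mathcal X)\big)^2\ge c\min\Big\{1,\frac{PL\log W}{n}\Big\}.
$$

*The infimum is over all estimators based on $n$ independent samples with labels $y\in\{-1,1\}$. The supremum is over regression functions $m^*=\mathbb E[y\mid\mathcal X]$ that belong to $\mathcal F$.*

In this example the approximation error and the tensor core error of [1] both vanish. The standard stochastic error of truncated least squares with bounded labels is $O(\operatorname{Pdim}\cdot\log n/n)$ [16, Theorem 11.5]. For $L\le W$, no estimator can improve on it by more than a factor of order $\log n$.

The extra capacity also lowers $\delta_{apr}$. Let $\mathcal H^\beta$ be the set of functions on $\mathbb R^R$ whose derivatives of order at most $k=\lceil\beta\rceil-1$ are bounded by $1$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $1$.

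**Theorem 3.8 (Approximation error).** *Fix $\beta>0$ and $R\ge1$. Constants below depend only on $\beta$ and $R$, and errors are measured in the supremum norm on $[0,1]^R$.*

*(a) For every $M$ and every $m^*\in\mathcal H^\beta$, there is a TTL with one hidden layer, of shape $2\times\dots\times2$ and order $M$, whose error is at most $CM^{-2\beta/R}$. Its first weight tensor has CP rank $R$, its bias is constantly $-1$, and its output weight has rank one. Thus it has $P=O(M)$ parameters in CP or TT format.*

*(b) Every TTL architecture with $P$ stored parameters and $L$ hidden layers, of any shapes, ranks and formats among the three, has worst-case error on $\mathcal H^\beta$ at least $c\,(P^2+PL\log P)^{-\beta/R}$.*

One hidden layer is therefore optimal among all depths up to $P/\log P$, and optimal up to a power of $\log P$ among all depths. The rank in (a) cannot be lowered, since a first layer of CP rank below $R$ is constant along some input direction. Exponential width is also necessary at bounded depth, by inequality (6) below and the proof of (b).

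Part (a) applies directly to noiseless Tucker features $\mathcal X=\mathcal C\times_1U_1\times_2U_2\cdots$ whose loading matrices have full column rank. Each of the $R$ entries of $\mathcal C$ is the inner product of $\mathcal X$ with a rank-one tensor, so the first layer keeps CP rank $R$.

## 4 Comparison with Existing Bounds

The table lists worst-case capacities, and the best approximation rates that they permit, in terms of stored parameters. The rates in the last two rows are attained.

| Model | Pseudo-dimension | Error on $\mathcal H^\beta$ |
|---|---|---|
| Linear tensor network on a fixed feature map [3] | $O(P\log P)$ | $\Omega((P\log P)^{-\beta/R})$ |
| Ordinary ReLU network, bounded depth [2] | $O(P\log P)$ | $\Omega((P\log P)^{-\beta/R})$ |
| Ordinary ReLU network, depth $\Theta(P)$ [2, 6, 9] | $\Theta(P^2)$ | $\Theta(P^{-2\beta/R})$ |
| **TTL of CP rank $R$, one hidden layer** | $\Theta(P^2)$ | $\Theta(P^{-2\beta/R})$ |

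## 5 Conclusion

In the ranges covered by our theorems, each stored parameter of a TTL carries on the order of $L\log W=LM\log d$ bits, whatever the format. Tensor order and depth thus play the same role, and a single hidden layer of high order matches the capacity and approximation rate of a very deep network.

These results count parameters. They say nothing about evaluation time, training, or the topological feature modules of [1]. We leave open the case of bounded weights, the gap between $\log W$ and $\log(WL)$ at very large depth, and CP and TT ranks above $d^{\lfloor M/4\rfloor}$.

## Appendix A: The Upper Bound

We use the following form of Warren's theorem [17, Theorem 8.3]. If $s\ge P$, then $s$ polynomials of degree at most $\Delta$ in $P$ real variables have at most $2(2es\Delta/P)^P$ patterns of being positive or not.

Consider any TTL architecture with hidden widths $W_1,\dots,W_L$, and set $W_{L+1}=1$. Fix an input and the on/off states of all earlier neurons. A pre-activation is then a multilinear polynomial in the stored parameters. Let $\Delta$ bound its degree. We may always take $\Delta=P$, and for $\mathcal F$ we may take $\Delta=(L+1)(2M+1)$.

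Suppose that $V\ge P$ inputs are pseudo-shattered. As in [2], partition the parameter space one layer at a time. On each current part, the $VW_\ell$ pre-activations of layer $\ell$ are fixed polynomials, and we split the part according to their signs. In layer $L+1$ we first subtract the thresholds. This gives

$$
2^V\le\prod_{\ell=1}^{L+1}2\,(2eVW_\ell\Delta/P)^P .
$$

With $x=V/P$, it follows that $x\le\sum_\ell\log_2W_\ell+(L+1)\log_2(4e\Delta x)$. Since $\log_2x\le x/(2L+2)+\log_2(2L+2)$, we obtain

$$
\operatorname{Pdim}\le 2P\Big(\sum_{\ell\le L}\log_2W_\ell+(L+1)\log_2\big(8e\Delta(L+1)\big)\Big).\tag{6}
$$

For $\mathcal F$, this is the upper bound in (5), for every $L\ge1$.

In a general architecture, each hidden mode of size $d'$ accounts for at least $d'$ stored parameters, so $\sum_\ell\log_2W_\ell\le P$. Hence

$$
\operatorname{Pdim}\le C(P^2+PL\log P).\tag{7}
$$

## Appendix B: One Hidden Layer

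**Proof of Lemma 3.1.** We first merge the equations $E_1=\dots=E_s=0$ into one, as in the classical reduction to subset sum [18]. Take an integer $Q>\max_{k,j}|E_k(j)|$ and put $\tau=\sum_kQ^kE_k$. If $\tau(j)=0$, then the first nonzero $E_k(j)$ would be divisible by $Q$, which is impossible. So $\Omega=\{j:\tau(j)=0\}$.

Because $\tau$ is additive, the tensors $a\Lambda^{-2\tau}$ and $w_k\Lambda^\tau$ have rank one. Use the former as the output weight and $\sum_ke_k\otimes(w_k\Lambda^\tau)$ as the first weight. With $y_j=\sum_kw_k(j)x_k$, the network computes

$$
\sum_ja(j)\,\Lambda^{-2\tau(j)}\sigma\big(\Lambda^{\tau(j)}y_j-1\big).
$$

On a compact set, all $|y_j|$ are at most some $Y$. Let $\Lambda>\max(Y,1)$. Terms with $\tau(j)\le-1$ vanish. Terms with $\tau(j)\ge1$ are at most $|a(j)|Y/\Lambda$ in absolute value. Terms with $\tau(j)=0$ are unchanged. ∎

**Proof of Lemma 3.2.** Put $b=\lfloor\log_2d\rfloor\le d-1$. View $S$ as a $0/1$ table $T$ with $\mu(d-1)$ rows and $\mu b$ columns, both numbered from $0$, where $T_{ik}=1$ if and only if $i\mu b+k\in S$. Split the modes into three groups of $\mu$.

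- In the first group, require exactly one nonzero index. Its position and value name a row $i$.
- In the second group, require exactly one nonzero index, of value at most $b$. Its position and value name a column $k$.
- In the third group, require every index to be below $2^b$. Their binary digits form a vector $s\in\{0,1\}^{\mu b}$.

These requirements are additive equations in indicator functions. When they hold, any integer function of $i$ agrees with an additive function: let each nonzero index contribute the value at the row it names. The same holds for functions of $k$. So $i\mu b+k$ agrees with an additive function $\nu$, and we may add the additive equations

$$
T_{i,\cdot}=e_k+s .
$$

For given $(i,k)$, these have exactly one solution $s\in\{0,1\}^{\mu b}$ if $T_{ik}=1$, and none otherwise. ∎

**Proof of Theorem 3.6.** Take $\mu=\lfloor(M-2)/3\rfloor$ and apply Lemma 3.2 to an arbitrary $S$. Use two more modes, with indices $\zeta_1,\zeta_2$ restricted to $\{0,1\}$, and require any remaining indices to be $0$. Set

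$$
a=(-2)^{\zeta_1}(-1)^{\zeta_2},\qquad w=4^{-\nu}\,2^{-\zeta_1-\zeta_2}.
$$

By Lemma 3.1 with $R=1$, rank-one networks converge locally uniformly to $\sum_{i\in S}h(4^{-i}z)$, where

$$
h(y)=\sigma(y-1)-3\sigma(y/2-1)+2\sigma(y/4-1).
$$

The function $h$ vanishes outside $(1,4)$, and $h(2)=1$. So the limit equals $\mathbf 1[i\in S]$ at $z=2\cdot4^i$, for $0\le i<A$.

For $L=1$ this gives $\operatorname{Fit}\ge A\ge c\,dM^2\log d\asymp P\log W$. For $L=2$, apply one more $\sigma$ to the output. The upper bound is (6). ∎

## Appendix C: Deep Networks

**Proof of Lemma 3.3.** The network is a composition of stages, each serving $g$ consecutive intervals, with $g$ specified below. Let $N$ be the total number of intervals, let $q=2^{1/(3N)}$, and let $I_i=[q^{3i+1},q^{3i+2}]$.

Consider the stage that serves $i_0\le i<i_0+g$. We require it to equal $\lambda_i$ on these $I_i$, and to be the identity on $[0,\infty)$ outside $J=[q^{3i_0},q^{3(i_0+g)}]$. A point of $I_i$ is then fixed until it reaches its own stage, is sent into $[3,4]$, and stays fixed afterwards. It suffices to obtain each stage as a locally uniform limit, because such limits of continuous functions commute with composition.

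Linear interpolation gives a suitable stage of the form

$$
\sigma(z)+\sum_{e=0}^{3g}c_e\,\sigma(z-q^{3i_0+e}).\tag{8}
$$

*TT format.* Let $k=\lfloor M/4\rfloor$ if $r\ge2$, and $k=0$ if $r=1$. Read the first $k$ and the last $k$ indices as base-$d$ numbers $\alpha$ and $\gamma$. Call the other indices $j_1,\dots,j_{M'}$, where $M'\ge M/2$, and put $s=M'(d-1)$.

Choose $r\times r$ matrices $G_m(j)$ with $G_m(0)=I$, and define

$$
a(\alpha,j,\gamma)=\frac1r\big[G_1(j_1)\cdots G_{M'}(j_{M'})\big]_{\alpha\gamma}\quad\text{if }\alpha,\gamma<r,
$$

with $a=0$ otherwise. An unfolding that cuts inside the first or last $k$ modes has at most $r$ nonzero rows or columns. Every other unfolding factors through $\mathbb R^r$. So $a$ has TT rank $r$.

In (3), take $w\equiv1$ and the rank-one breakpoint tensor

$$
t(\alpha,j,\gamma)=t_0\,q^{s(\alpha+r\gamma)}\prod_{m:\,j_m\ne0}\frac{q^{3i_0+(m-1)(d-1)+j_m-1}}{t_0}.
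$$

Let $t_0\downarrow0$. The neurons with $\alpha,\gamma<r$ fall into three kinds.

- If all $j_m$ are zero, the breakpoint tends to $0$. These coefficients sum to $1$, so the neurons contribute $\sigma(z)$ in the limit.
- If at least two $j_m$ are nonzero, the breakpoint tends to $\infty$, and the neuron eventually vanishes on any compact set.
- If exactly one $j_m$ is nonzero, the breakpoints run once through $q^{3i_0+e}$ for $0\le e<sr^2$. The coefficients are $G_m(j_m)_{\alpha\gamma}/r$ and can be chosen freely.

We obtain (8) with $g=\lfloor(sr^2-1)/3\rfloor$. Since $sr\ge4$, we have $g\ge sr^2/6\ge cMdr^2$.

*CP format.* Take all $G_m(j)$ diagonal, so that $a$ is a sum of $r$ rank-one tensors, and replace $\alpha+r\gamma$ by $\alpha$ in $t$. The same argument gives $g=\lfloor(sr-1)/3\rfloor\ge cMdr$.

*Tucker format.* The CP stage is admissible here and gives $g\ge cMdr$. This settles $r=1$.

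For $r\ge2$ we also build a stage of two layers with $g\ge cr^{2M}$, by the standard device of fitting quadratically many pieces with two layers (see, e.g., [19]). Weights and biases supported on indices below $r$ have Tucker rank $r$, so a dense network of width $r^M\ge16$ is available. Let $h=\lfloor(r^M-1)/4\rfloor$ and $g=h^2$. Divide the intervals of the stage into $h$ consecutive groups of $h$, with convex hulls $J_1,\dots,J_h$.

On $J_u$, interpolate the functions $\lambda_i(z)-z$ linearly across the gaps. The result has at most $2h-2$ interior breakpoints, so it can be written as

$$
\sum_{e=1}^{2h}\big[\sigma(\ell^+_{u,e})-\sigma(\ell^-_{u,e})\big]
$$

with affine functions $\ell^\pm_{u,e}$. Let $\phi_e^\pm$ be the continuous function that equals $\ell^\pm_{u,e}$ on each $J_u$, vanishes outside $J$, and is linear on the gaps.

All the $\phi_e^\pm$ are linear combinations of the same $2h+2$ neurons $\sigma(z-t)$. The first layer computes these neurons and $\sigma(z)$. The second computes all $\sigma(\phi_e^\pm)$ and $\sigma(z)$, using $4h+1\le r^M$ neurons. The output $\sigma(z)+\sum_e[\sigma(\phi_e^+)-\sigma(\phi_e^-)]$ is a suitable stage. Using the better of the two kinds of stage gives $N\ge cL_1p$. ∎

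**Proof of Lemma 3.4.** Put $D=d^{M-2}$. Take $q>1$ so close to $1$ that $\delta:=3(q^D-1)\le1/2$, and define

$$
S(z)=\sum_{j=0}^{D-1}(-1)^j\big[\sigma(z-3q^j)-\sigma(z-3q^{j+1})\big].
$$

For $z\ge3+\delta$, this function equals the constant $3(q-1)\frac{1-(-q)^D}{1+q}$, which is nonzero.

Write $j$ in base $d$ on $M-2$ modes. Let $\zeta,\xi\in\{0,1\}$ index the last two modes, with $a=0$ at their other values. The tensors

$$
a=(-1)^{j+\zeta}\kappa_\xi,\qquad w=8^\xi,\qquad t=3q^{j+\zeta}
$$

have rank one, and (3) becomes $\kappa_0S(z)+\kappa_1S(8z)$. For $z\ge1$, $S(8z)$ is a nonzero constant. So one layer can compute any affine function of $S(z)$ on $z\ge1$.

Let $\psi_q(x)=S(3+\delta x)/(3(q-1))$. This function is piecewise linear and is constant on each side of $[0,1]$. At its nodes $(q^j-1)/(q^D-1)$, $0\le j\le D$, it takes the values $\sum_{i<j}(-q)^i$. As $q\downarrow1$, it therefore converges uniformly on $\mathbb R$ to $Z(Dx)$ on $[0,1]$, extended by constants.

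Let each layer but the last map $3+\delta x$ to $3+\delta\psi_q(x)$, and let the last output $\psi_q(x)$. For $q$ close to $1$, all inputs to these layers are at least $1$. The limit of $\psi_q$ is Lipschitz, and $Z(DZ(y))=Z(Dy)$. Hence the composition converges uniformly on $[0,1]$ to $Z(D^{L_2}x)$. ∎

**Proof of Theorem 3.5.** The upper bound is (6). For the lower bound, put $L_0=\lfloor L/3\rfloor$ and $L_2=L-2L_0\ge L/3$. Fix the reader of Lemma 3.4 with $\varepsilon=1/20$, and let

$$
B=\lfloor\log_8(7K)\rfloor\ge cL\log W .
$$

Encode bits $s_0,\dots,s_{B-1}$ as $\theta=\sum_ks_k8^k\le K$. The number $8^{-k}\theta$ is the sum of an even integer, $s_k$, and a remainder in $[0,1/7)$. Consequently, the reader applied to

$$
3+\delta\,8^{-k}\theta/K\tag{9}
$$

returns $s_k$ within $1/7+1/20<1/4$. By continuity, it suffices to produce (9) to arbitrary accuracy with the first $2L_0$ layers.

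*Compressed biases.* Apply Lemma 3.3 with $L_1=2L_0$, and let $y_i$ be the left endpoint of $I_i$. The test points are $y_i+8^{-k}|I_i|$ for $i<N$ and $k<B$. Given labels $s_{ik}$, let $\theta_i$ encode $(s_{ik})_k$, and choose

$$
\lambda_i(y_i+u|I_i|)=3+\delta u\theta_i/K\qquad(0\le u\le1).
$$

This produces (9). Hence $\operatorname{Fit}\ge NB\ge cL^2p\log W$.

*Free biases.* The preceding bound still holds, so it remains to prove $\operatorname{Fit}\ge cL^2W\log W$. We may assume $W\ge18$.

In (3), take $w\equiv1$ and $a=u\otimes v\otimes\mathbf 1\otimes\dots\otimes\mathbf 1$. Here $u$ has $\lfloor d/2\rfloor$ entries equal to a large number $\Lambda$, $v$ has $\lfloor d/2\rfloor$ entries equal to $-1$, and all other entries are $1$. Each of the values $1,\Lambda,-\Lambda$ occurs at least $W/9$ times in $a$.

The breakpoints are now free. One neuron computes $\sigma(z)$. Two neurons with coefficient $\Lambda$ and two with coefficient $-\Lambda$ form a trapezoid of any prescribed height, positive or negative, over $[4i,4i+1]$. For large $\Lambda$, it is supported in $[4i-1,4i+2]$. Unused neurons receive breakpoints beyond the working range.

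Thus $L_0$ layers can translate each of the intervals $[4i,4i+1]$, for $1\le i\le L_0\lfloor W/18\rfloor$, by its own amount. A point sent into $[1,2]$ is not moved again by these layers.

For the next $L_0$ layers, apply Lemma 3.3 with $r=1$. This gives $N\ge cLMd\ge cL\log W$ intervals $I_k$, with left endpoints $y_k$ and least length $\eta$. Put $B'=\min(B,N)$ and

$$
\lambda_k(y_k+x)=3+\delta\,8^{-k}x/\eta ,
$$

which lies in $[3,4]$ because $x\le2\eta$ and $\delta\le1/2$.

The test points are $4i+y_k-1$ for $k<B'$. Let $\theta_i$ encode the labels of the points in the $i$-th interval, and translate that interval by $1-4i+\eta\theta_i/K$. The test point moves to $y_k+\eta\theta_i/K\in I_k$, and $\lambda_k$ produces (9). Hence

$$
\operatorname{Fit}\ge L_0\lfloor W/18\rfloor B'\ge cL^2W\log W. \qquad∎
$$

**Proof of Corollary 3.7.** Let $V=\operatorname{Fit}(\mathcal F)$, and let $\mathcal X$ be uniform on the $V$ fitted inputs. These are multiples of one rank-one tensor. If $V<32$, the class contains the constants, and estimating a Bernoulli mean already costs $c/n$.

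Suppose $V\ge32$. By the Varshamov–Gilbert bound [20, Lemma 2.9], there are at least $2^{V/8}$ labelings $s$ at pairwise Hamming distance at least $V/8$. Let $f_s$ match $s$ within $1/4$, and put $m_s=\gamma f_s\in\mathcal F$ with $0<\gamma\le1/2$. The pairwise squared $L^2$ distances are at least $\gamma^2/32$.

The Kullback–Leibler divergence of the sample under $m_s$ from the sample under $m^*=0$ is at most $n\,\mathbb E m_s^2\le2n\gamma^2$. By Fano's inequality, every test for a uniformly random $s$ errs with probability at least

$$
1-\frac{2n\gamma^2+\log2}{(V/8)\log2}.
$$

This is at least $1/2$ when $\gamma^2=c\min(1,V/n)$ with $c$ small. Rounding an estimator to the nearest $m_s$ shows that its worst-case risk is at least $\gamma^2/256$. ∎

## Appendix D: Proof of Theorem 3.8

Constants in this appendix depend on $\beta$ and $R$. For part (a), fix an integer $J\ge1$. We encode $m^*$ by $O(2^{JR})$ bits, using the usual multilevel quantization, and store these bits with Lemma 3.2.

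**Step 1: a subset of a fixed dictionary.** Multiply $m^*$ by a smooth cutoff that equals $1$ on $[0,1]^R$ and is supported in $(-\pi,\pi)^R$. Extend the result to a $2\pi$-periodic function $F$. By Jackson's theorem [21, Chapter 6], there are trigonometric polynomials $F_\ell$ of degree at most $2^\ell$ in each variable with $\|F-F_\ell\|_\infty\le C2^{-\ell\beta}$.

For $N\ge1$, the de la Vallée Poussin kernel is

$$
V_N(x)=\sum_{\omega\in\mathbb Z^R}\prod_{k=1}^Rv(\omega_k/N)\cos\langle\omega,x\rangle,\qquad v(t)=\min\{1,\max\{0,2-|t|\}\}.
$$

Let $\Gamma_N=\frac{2\pi}{3N}\{0,\dots,3N-1\}^R$. For $c:\Gamma_N\to\mathbb R$, put $Q_Nc=(3N)^{-R}\sum_{y\in\Gamma_N}c(y)V_N(\cdot-y)$. This operator has two properties.

- It recovers every trigonometric polynomial of degree at most $N$ from its samples. Indeed, every nontrivial alias modulo $3N$ of such a frequency has a coordinate of size at least $2N$.
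- It satisfies $\|Q_Nc\|_\infty\le3^R\max|c|$. Indeed, each factor of $V_N$ equals $2K_{2N}-K_N$, where the Fejér kernels are nonnegative and have average $1$ on every translate of the grid.

Put $\eta_\ell=2^{-\lceil\ell\beta\rceil}$ and $G_{-1}=0$. For $\ell\ge0$, let $c_\ell$ be $(F_\ell-G_{\ell-1})/\eta_\ell$ on $\Gamma_{2^\ell}$, rounded to integers, and set

$$
G_\ell=G_{\ell-1}+\eta_\ell\,Q_{2^\ell}c_\ell .
$$

Since $G_{\ell-1}$ has degree at most $2^\ell$, the two properties give $\|F_\ell-G_\ell\|_\infty\le3^R\eta_\ell$. The triangle inequality then shows that $|c_\ell|\le C_0$ for an integer constant $C_0$, and that $\|F-G_J\|_\infty\le C2^{-J\beta}$.

List the functions $\pm\eta_\ell(3\cdot2^\ell)^{-R}V_{2^\ell}(\cdot-y)$, for $\ell\le J$ and $y\in\Gamma_{2^\ell}$, in lexicographic order, each $C_0$ times. This gives a dictionary $\varphi_0,\dots,\varphi_{A-1}$ with $A\le C2^{JR}$ that does not depend on $m^*$. For some set $S$,

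$$
G_J=\sum_{i\in S}\varphi_i .
$$

**Step 2: dictionary elements as sums of neurons.** Each $\varphi_i$ is a linear combination of $2^{O(J)}$ functions $g(\langle\omega,x\rangle)$, where $g(t)=\cos(t-\langle\omega,y\rangle)$. The absolute values of the coefficients sum to $\eta_\ell\le1$. On the cube, $|\langle\omega,x\rangle|\le T:=R\,2^{J+1}$.

Let $h\le1$ be a power of two with $h\asymp2^{-J\beta}/A$. Since $g$ is $1$-Lipschitz, for $|t|\le T$ the difference $g(t)-g(0)$ is within $2h$ of

$$
\sum_{\pm}\sum_{k=1}^{T/h}\big[g(\pm(k+1)h)-g(\pm kh)\big]\Big[k\,\sigma\Big(\frac{\pm t}{kh}-1\Big)-(k+1)\,\sigma\Big(\frac{\pm t}{(k+1)h}-1\Big)\Big].
$$

Indeed, the second bracket rises linearly from $0$ to $1$ as $\pm t$ runs from $kh$ to $(k+1)h$, and it is constant on either side. Therefore, uniformly on the cube,

$$
m^*(x)=b_0+\sum_{i\in S}\ \sum_{u\in\{0,1\}^{b'}}a_{iu}\,\sigma\big(\langle w_{iu},x\rangle-1\big)+O(2^{-J\beta}).\tag{10}
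$$

Here $b'=O(J)$, and $u$ encodes the frequency, the sign, $k$, and the choice between the two neurons. Unused codes receive zero weights. The numbers $a_{iu}$ and the coordinates of $w_{iu}$ do not depend on $m^*$ and are at most $2^{O(J)}$ in size.

**Step 3: a small circuit for the weights.** Let $b=C_1J$ for a large integer constant $C_1$. The numbers

$$
(-1)^s\,2^{\,e4^{-b}-b},\qquad s\in\{0,1\},\quad e\in\{0,\dots,2b\,4^b\},\tag{11}
$$

form a $2^{-b}$-net of $[-2^b,2^b]$. Replace every $a_{iu}$ and every coordinate of $w_{iu}$ by a number of the form (11) within distance $2^{2-b}$. This changes (10) by at most $2^{O(J)-b}$, where the implied constant does not depend on $C_1$. So (10) remains true when $C_1$ is large.

Suitable pairs $(s,e)$ can be computed from $(i,u)$ in time polynomial in $J$, given the integers $\lceil\ell\beta\rceil$ for $\ell\le J$. The computation needs only arithmetic on $O(J)$-bit integers, a binary search over $e$, and $O(J)$-bit evaluations of $\pi$, cosine and the exponential, which take polynomial time [22].

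A polynomial-time computation has Boolean circuits of polynomial size [23, Theorem 6.6]. Hence a circuit of $J^{O(1)}$ NAND gates maps the bits of $(i,u)$ to the bits of these $R+1$ pairs.

**Step 4: the network.** Take $d=2$ and $\mu=\lceil\sqrt A\,\rceil$. We use the following binary modes and additive equations.

- Use the $3\mu$ modes and the system of Lemma 3.2 for the set $S$.
- Add $O(J)$ modes $\xi_m$ with the equation $\sum_m2^m\xi_m=\nu$. They hold the bits of $i$.
- Add $b'$ unconstrained modes. They hold $u$.
- For each gate, with inputs $\alpha_1,\alpha_2$, add an output mode $o$ and a slack mode $z$ with the equation $\alpha_1+\alpha_2+2o-z=2$. This equation has exactly one solution $(o,z)\in\{0,1\}^2$, and in it $o=\mathrm{NAND}(\alpha_1,\alpha_2)$.

The solutions of the whole system are in bijection with the pairs $(i,u)$ such that $i\in S$. The expression (11) is a product of functions of single output bits, so it defines a rank-one tensor. The double sum in (10) thus has the form required by Lemma 3.1.

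That lemma, with output bias $b_0$, gives a network of the stated ranks with error $O(2^{-J\beta})$. Its order is $3\mu+J^{O(1)}\le C_22^{JR/2}$.

Given $M$, choose the largest $J\ge1$ with $C_22^{JR/2}\le M$, and constrain the spare indices to be $0$. If no such $J$ exists, then $M$ is bounded and the zero network suffices. The error is $O(M^{-2\beta/R})$, which proves (a).

**Part (b).** We use the standard argument from [6]. Let $k$ be the least integer with $k^R>\operatorname{Pdim}$. Disjoint smooth bumps show that, at the $k^R$ centers of a regular grid in the cube, every pattern of values $\pm ck^{-\beta}$ is taken by some member of $\mathcal H^\beta$. A worst-case error below $ck^{-\beta}$ would let the architecture shatter these points, which is impossible. Inequality (7) completes the proof. ∎
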